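# Sobolev Selections of Solutions for Locally Lipschitzian Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Arutyunov, Izmailov and Zhukovskiy proved that a locally Lipschitzian mapping from $\mathbb R^n$ to $\mathbb R^s$ has a continuous and calm local right inverse wherever its generalized Jacobian consists of surjective operators. We show that this right inverse can also be chosen in the Sobolev class $W^{1,1}$. The hypotheses, the ball and the calmness constant in their semilocal theorem remain unchanged. If the covering constants of the generalized Jacobians are bounded away from zero on the whole space, there is a continuous and calm global right inverse of class $W^{1,1}_{\rm loc}$. In the opposite direction, for $n>s\ge4$ and $p>2+2/(s-3)$, a mapping satisfying all these hypotheses may have no local right inverse of class $W^{1,p}$, continuous or not.

**Keywords** Nonlinear equation · Clarke's generalized Jacobian · Inverse function theorem · Selection of solutions · Sobolev mapping

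**Mathematics Subject Classification** 47J07 · 49J52 · 49J53 · 46E35

## 1 Introduction

By Clarke's inverse function theorem [1], a locally Lipschitzian system with as many equations as unknowns has a Lipschitz-continuous local solution mapping whenever its generalized Jacobian is nonsingular. For underdetermined systems with surjective generalized Jacobian, Pourciau [2] proved local solvability. Whether the solutions can then be selected continuously and calmly was an open problem (see [3]) until Arutyunov, Izmailov and Zhukovskiy [4] settled it in local, semilocal and global form. They asked whether the selection can be made Lipschitz-continuous.

Later work on continuous selections has dealt with parameters and with Banach spaces; see, e.g., [5–7]. Bartl and Fabian [8] showed that the underdetermined case cannot always be reduced to Clarke's theorem by linear algebra. We know of no earlier result giving a weakly differentiable selection under the surjectivity condition alone.

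This paper provides such a selection. In Section 4 we show that, where the generalized Jacobian is surjective, every sufficiently accurate Lipschitzian approximate selection can be corrected to an exact continuous one with an integrable weak derivative. In Section 5 this yields the local and semilocal theorems of [4] with the additional conclusion that the selection belongs to $W^{1,1}$. In particular, it is absolutely continuous on almost every line in each direction. Section 6 treats the global theorem, with $W^{1,1}_{\rm loc}$ in place of $W^{1,1}$.

Section 7 limits further improvement. For every $p>2$, selections of class $W^{1,p}$, and hence Lipschitzian ones, can fail to exist when the dimensions are large enough. Exponents $1<p\le2$ remain undecided.

## 2 Formal Problem Setting

We write $B^n(x,r)$ for a closed Euclidean ball, $|E|$ for Lebesgue measure, and $\partial f(x)$ for Clarke's generalized Jacobian. Set $[t]:=\max\{0,\min\{1,t\}\}$. A *dyadic number* is an integer power of 2. For a compact set $\mathcal A$ of linear operators from $\mathbb R^n$ to $\mathbb R^s$, its covering constant is
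$$\operatorname{cov}\mathcal A:=\min\{|A^*v|:\ A\in\mathcal A,\ |v|=1\}.$$
It is positive exactly when all operators in $\mathcal A$ are surjective.

Our starting point is the following result [4, Theorems 5.1 and 6.1].

**Theorem 2.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, $\bar x\in\mathbb R^n$, $k>0$ and $d\in(0,\infty]$. If $\inf_{x\in B^n(\bar x,d)}\operatorname{cov}\partial f(x)>k$, then there is a continuous mapping $x(\cdot)$ on $B^s(f(\bar x),kd)$ with*
$$f(x(y))=y,\qquad |x(y)-\bar x|\le\frac{|y-f(\bar x)|}{k}.\tag{1}$$

A *Sobolev selection* on a closed ball $B\subset\mathbb R^s$ is a continuous mapping $x:B\to\mathbb R^n$ that satisfies $f(x(y))=y$ for all $y\in B$ and belongs to $W^{1,1}(\operatorname{int}B)$. We seek Sobolev selections satisfying (1).

The residual of the equation is denoted by
$$e(z,y):=|f(z)-y|,$$
and for a mapping $b$ of the variable $y$ we put $e_b(y):=e(b(y),y)$.

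## 3 Preliminaries

In Sections 3 and 4, $f$ is locally Lipschitzian, $q:=n-s$, and $\mathcal K\subset\mathbb R^n$ is a compact set on which $\operatorname{cov}\partial f>k>0$. After multiplication by a cutoff function equal to 1 on a large ball, $f$ is globally $L$-Lipschitz.

By upper semicontinuity of $\partial f$, there are $\rho>0$ and finitely many compact convex sets $\mathcal A_i$ with $\operatorname{cov}\mathcal A_i>k$ that have the following property. For each $z$ in
$$\mathcal N:=\{z:\operatorname{dist}(z,\mathcal K)\le\rho\},$$
one of the $\mathcal A_i$ contains $\partial f(x)$ for all $x\in B^n(z,\rho)$. The mean-value theorem [1, Proposition 2.6.5] then gives
$$f(x)-f(x')\in\mathcal A_i(x-x')\qquad\forall\,x,x'\in B^n(z,\rho).\tag{2}$$
In this section, positive constants $c,C$ depend only on these data and may change from line to line. We use the Rademacher, Kirszbraun and coarea theorems freely [9].

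The first lemma iterates the descent step from the proof of [4, Theorem 4.1].

**Lemma 3.1** *For any $R,\varepsilon>0$ there is a Lipschitz mapping $S:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ with $S(z,f(z))=z$ for all $z$, such that*
$$|S(z,y)-z|\le e(z,y)/k,\qquad e(S(z,y),y)\le\varepsilon e(z,y)\tag{3}$$
*whenever $e(z,y)\le R$ and $B^n(z,e(z,y)/k)\subset\mathcal N$.*

*Proof* Fix $k_1\in(k,\min_i\operatorname{cov}\mathcal A_i)$. For a unit vector $v$, separation of the convex set $\mathcal A_i^*v$ from the origin gives a unit vector $\xi$ with $\langle A\xi,v\rangle>k_1$ for all $A\in\mathcal A_i$. A partition of unity therefore gives a Lipschitz mapping $\xi(z,v)$ with $|\xi|\le1$ and
$$\langle A\xi(z,v),v\rangle\ge k_1\quad\text{if } z\in\mathcal N,\ |v|=1,\ |x-z|\le\rho/2,\ A\in\partial f(x).$$
Take $0<t\le\min\{\rho/2,\,1/k,\,2(k_1-k)/L^2\}$. With $e=e(z,y)$ and $\delta:=t\min\{e,1\}$, put
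$$z^+:=z+\delta\,\xi\big(z,(y-f(z))/e\big),$$
and $z^+:=z$ if $e=0$. This is a Lipschitz function of $(z,y)$. For $z\in\mathcal N$, the mean-value theorem gives
$$e(z^+,y)^2\le e^2-2k_1e\delta+L^2\delta^2\le(e-k\delta)^2.$$
Hence the balls $B^n(z,e/k)$ are nested under iteration, and each step multiplies the residual by at most $1-kt/\max\{R,1\}$. Let $S$ consist of sufficiently many steps. □

Letting $\varepsilon\to0$, we obtain
$$\operatorname{dist}(z,f^{-1}(y))\le e(z,y)/k\quad\text{if }B^n(z,e(z,y)/k)\subset\mathcal N.\tag{4}$$

We also need a theorem of Jones [10].

**Theorem 3.1** *For each $\varepsilon>0$ there is $M=M(s,\varepsilon)$ with the following property. For every 1-Lipschitz $u:[0,1]^s\to\mathbb R^s$ there are closed sets $E_1,\dots,E_M\subset[0,1]^s$ such that $|u([0,1]^s\setminus\bigcup_jE_j)|<\varepsilon$, and $|u(y)-u(y')|\ge|y-y'|/M$ whenever $y,y'$ lie in the same $E_j$.*

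**Lemma 3.2** *There is $\theta\in(0,1)$ with the following property. If $Q$ is a cube of side $\ell\le1$ centered at $f(z)$, and $B^n(z,\sqrt s\,\ell/k)\subset\mathcal N$, then some $C$-Lipschitz mapping $a:\mathbb R^s\to B^n(z,C\ell)$ satisfies $|Q\cap\{e_a=0\}|\ge\theta|Q|$.*

*Proof* Take $S$ from Lemma 3.1 with $R=\sqrt s$ and $\varepsilon=1/2$, and put $u(y):=f(S(z,y))$. Then $|u(y)-y|\le|y-f(z)|/2$ on $Q$. By Brouwer's theorem, $u(Q)\supset B^s(f(z),\ell/5)$. After rescaling, Theorem 3.1 gives a compact set $E\subset\overline Q$ on which $u$ has a $C$-Lipschitz inverse, and such that $|u(E)\cap Q|\ge\theta|Q|$. On $u(E)$ set $a(y):=S(z,(u|_E)^{-1}(y))$. Extend $a$ by Kirszbraun's theorem and project it onto $B^n(z,\sqrt s\,\ell/k)$. □

The next lemma joins two solutions by a curve that stays near the solution set. The idea of obtaining short curves from topological degree is taken from Semmes [11].

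**Lemma 3.3** *There is a constant $C_1$ with the following property. Let $\ell\le r\le c$, with $\ell,r$ dyadic, and let $a\in\mathcal N$, $f(b)=f(a)$, $|a-b|\le r$. Put*
$$T(z,h):=\{x:\ |x-z|<C_1h,\ |f(x)-f(a)|<C_1\ell\},\qquad\Omega:=T(a,r)\cup T(b,r).$$
*For every bounded Borel $\omega:\Omega\to[0,\infty)$ there is a Lipschitz curve $\gamma$ in $\Omega$ from $a$ to $b$ with*
$$\int_\gamma\omega\,|dx|\le C\ell\sup\omega+C\ell^{-s}\sum_{z\in\{a,b\}}\ \sum_{\substack{h\text{ dyadic}\\ \ell\le h\le r}}h^{1-q}\int_{T(z,h)}\omega\,dx.\tag{5}$$

*Proof* Let $\mathcal A$ be the set in (2) for the point $a$. If $q=0$, then $a=b$, so assume $q\ge1$.

1\. We construct an odd, positively homogeneous Lipschitz mapping $\chi:\mathbb R^n\to\mathbb R^q$ with
$$|Au|+|\chi(u)|\ge c|u|\qquad\forall\,A\in\mathcal A,\ u\in\mathbb R^n.\tag{6}$$
The bundle of kernels over the compact convex set $\mathcal A$ is trivial. Hence there are operators $N(A):\mathbb R^n\to\mathbb R^q$, continuous in $A$, with $|Au|+|N(A)u|\ge c|u|$. For $|u|=1$, let $A(u)$ minimize $|Au|+\varepsilon\operatorname{tr}(AA^*)$ over $\mathcal A$. This minimizer is unique, continuous in $u$, and even. For small $\varepsilon>0$, the odd mapping $u\mapsto N(A(u))u$ does not vanish at unit vectors of $\bigcup_{A\in\mathcal A}\ker A$. Take a close smooth odd approximation on the sphere and extend it homogeneously. Compactness gives (6).

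2\. On $B^n(a,\rho)$ consider
$$F_{z,h}(x):=\Big(\frac{f(x)-f(a)}\ell,\ \frac{\chi(x-z)}h\Big),$$
where either $z\in\{a,b\}$ and $\ell\le h\le r$, or $z$ lies between $a$ and $b$ and $h=r$. By (2) and (6), for large $C_1$ the set $\{|F_{z,h}|\le1\}$ is a compact subset of $T(z,h)$ in the first case and of $T(a,r)$ in the second. We require $(C_1+1)r<\rho$.

Let $\eta$ be a smooth $n$-form of integral 1 supported in the unit ball. For $z\in\{a,b\}$, the integral of $F_{z,h}^*\eta$ is the degree of $F_{z,h}$. By (2) and (6), a linear homotopy shows that it equals the degree $\nu$ of $(A,\chi)$ for a fixed $A\in\mathcal A$. By Borsuk's theorem, $\nu$ is odd.

3\. Let $u(x)$ be the infimum of $\int_\gamma\omega\,|dx|$ over Lipschitz curves in $\Omega$ from $a$ to $x$, truncated at an arbitrary finite level. It is locally Lipschitz, and $|\nabla u|\le\omega$ almost everywhere. Put $I(z,h):=\int u\,F_{z,h}^*\eta$.

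For $z\in\{a,b\}$, the form $F_{z,\ell}^*\eta$ is bounded by $C\ell^{-n}$. Its support lies in a ball $B^n(z,C\ell)$, which is contained in $\Omega$ if $C_1$ is large. Thus
$$|I(z,\ell)-\nu u(z)|\le C\ell\sup\omega.$$
Now vary the second parameter linearly from $h/2$ to $h$, and let $G_t$ be the second component of the resulting homotopy $F$. On the support of $F^*\eta$ we have $|\partial_tG_t|\le C$ and $|D_xG_t|\le C/h$. Stokes' formula, valid for Lipschitz mappings by approximation, gives
$$|I(z,h)-I(z,h/2)|=\Big|\int_{\Omega\times[0,1]}du\wedge F^*\eta\Big|\le C\ell^{-s}h^{1-q}\int_{T(z,h)}\omega\,dx.$$
Moving $z$ linearly from $a$ to $b$ bounds $|I(a,r)-I(b,r)|$ by the same expression with $(z,h)=(a,r)$. Since $u(a)=0$ and $|\nu|\ge1$, summation bounds $u(b)$ by the right-hand side of (5). The bound does not depend on the truncation level, and the lemma follows. □

**Lemma 3.4** *For $\delta>0$ there are $C$-Lipschitz mappings $\tau_\delta:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ with $|\tau_\delta(x,y)-x|\le C\delta$, such that the uniformly bounded functions*
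$$\mu_\delta(x):=\delta^{-s}\big|\{y\in B^s(f(x),\delta):\ f(\tau_\delta(x,y))\ne y\}\big|$$
*tend to zero in $L^1(\mathcal N)$ as $\delta\to0$.*

*Proof* Up to a set of measure $\varepsilon$, the set $\mathcal N$ is a finite disjoint union of compact sets $K_j$ on which $f-A_j$ is $(k/2)$-Lipschitz for some $A_j\in\bigcup_i\mathcal A_i$. To see this, sort the points of differentiability by an approximate value of the derivative and by a radius on which that approximation is valid, and then cut the resulting sets into small pieces.

Extend $f|_{K_j}$ to $f_j$ so that $f_j-A_j$ is $(k/2)$-Lipschitz on $\mathbb R^n$. Let $\Pi_j$ be the orthogonal projector onto $\ker A_j$. Then $G_j:=(f_j,k\Pi_j)$ is a bijection onto $\mathbb R^s\times\ker A_j$ with a $(2/k)$-Lipschitz inverse. Put
$$\tau_\delta(x,y):=G_j^{-1}(y,k\Pi_jx)\qquad\text{for }x\in K_j,\ |y-f(x)|\le\delta.$$
Once $\delta$ is smaller than the distances between the $K_j$, the mapping $\tau_\delta(x,y)-x$ is $C$-Lipschitz and bounded by $2\delta/k$. Extend it with the same bounds.

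For the pairs $(x,y)$ above, $f(\tau_\delta(x,y))=y$ whenever $G_j(x)+(y-f(x),0)\in G_j(K_j)$. Continuity of translations in $L^1$ gives $\limsup_{\delta\to0}\int_{\mathcal N}\mu_\delta\le C\varepsilon$. It remains to let $\varepsilon$ tend to zero sufficiently slowly with $\delta$. □

## 4 Correction of Approximate Selections

**Theorem 4.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, and let $\mathcal K$ be a compact set on which $\partial f$ consists of surjective operators. Then there are $C,\varepsilon_0>0$ with the following property. For every closed ball $B\subset\mathbb R^s$ and every Lipschitz $g:B\to\mathcal K$ with $e_g\le\varepsilon_0$, there is a Sobolev selection $x$ on $B$ such that*
$$|x(y)-g(y)|\le C\,|f(g(y))-y|\qquad\forall\,y\in B.$$

We obtain $x$ by successive corrections, each of which halves the residual and leaves exact values unchanged. A correction uses the mappings from Lemma 3.2 and joins them across thin layers by curves that run mostly inside the solution sets. Weights record the cost of all later corrections.

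The construction has four parameters: a small radius $r_0$, a mapping $S$ from Lemma 3.1 with $R=1$, a number $\kappa\in(0,1]$, and the reciprocal $\lambda$ of a positive integer. Constants $C_*$ are independent of all four, while constants $C$ may now depend on $S$. The points constructed from a cube below stay within $C_*r_0$ of it. We fix $r_0$ so small that (3), (4) and Lemmas 3.2–3.4 apply to all of them.

### 4.1 Cubes and weights

Take a Whitney covering $\mathcal W$ of $\{e>0\}$, the complement of the graph of $f$, by open cubes $W=W'\times W''\subset\mathbb R^n\times\mathbb R^s$ with sides $r_W$. By the standard construction [12, Chapter VI], with the cubes subdivided a fixed number of times, we may assume the following.

- On the doubled cube $2W$ we have $r_W/C_*\le e\le C_*r_W$.
- Each $2W$ meets at most $C_*$ other doubled cubes.
- There are $(C_*/r_W)$-Lipschitz functions $\beta_W$, with values in $[0,1]$ and support in $W$, such that at each point of $\{e>0\}$ one of them equals 1.

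A family $\psi=(\psi_W)$ of Borel functions $\mathbb R^s\to[0,\infty]$ defines a *weight* and its norm:
$$\Phi(z,y):=\sum_W1_W(z,y)\psi_W(y),\qquad\|\psi\|:=\sup_Wr_W^{-s}\int\psi_W\,dy.$$
For any function $\Phi$ of $(z,y)$ write $\widehat\Phi(z,y):=\Phi(S(z,y),y)$.

**Lemma 4.1** *Let $b:\mathbb R^s\to\mathbb R^n$ be $M$-Lipschitz, and let $e_b\le M\delta$ on a Borel set $E$, where $\delta>0$. Let $E^\delta$ be the $\delta$-neighborhood of $E$. Then*
$$\sum_{W\cap\operatorname{gph}(b|_E)\ne\emptyset}r_W^s\le C_M\,|E^\delta\cap\{e_b>0\}|,\tag{7}$$
$$\int_E(\Phi+\widehat\Phi)(b(y),y)\,dy\le C_M\|\psi\|\,|E^\delta\cap\{e_b>0\}|.\tag{8}$$

*Proof* Suppose $(b(y_0),y_0)\in W$ with $y_0\in E$. A ball of radius $r_W/C_M$ around $y_0$ lies in $E^\delta$, and $y\mapsto(b(y),y)$ maps it into $2W$. These balls lie in $\{e_b>0\}$ and have bounded overlap. This proves (7), and hence (8) for $\Phi$. For $\widehat\Phi$, apply this to $y\mapsto S(b(y),y)$, whose residual is at most $Ce_b$. □

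Let $\mathcal W_0$ consist of the cubes with $r_W\le r_0$ that contain a point $(z,y)$ with $\operatorname{dist}(z,\mathcal K)\le\rho/2$. For $W\in\mathcal W_0$, divide $W''$ into $\lambda^{-s}$ equal cubes, called *cores*. Enlarge each core concentrically by the factor $1+\kappa$ to an open cube $Q$. We call $v=(W,Q)$ a *cell*, and denote the side of $Q$ by $\ell_v$. To each cell we attach the following objects.

- A function $\beta_v(z,y):=\beta_W(z,y)\beta_Q(y)$. Here $\beta_Q$ takes values in $[0,1]$, is supported in $Q$, equals 1 on the closed core, and is $C_*/(\kappa\ell_v)$-Lipschitz.
- A point $z_v$ within $C_*r_W$ of $W'$ whose image is the center of $Q$, and the mapping $a_v$ given by Lemma 3.2 for $z_v$ and $Q$.
- For each half-open dyadic cube $P\subset\mathbb R^s$ that meets $Q$ and has side $\ell_P\le\ell_v$, a point $x_{v,P}$ whose image is the center $y_P$ of $P$. By (4), we can choose it within $C_*\ell_P$ of the point attached to the parent of $P$, or of $z_v$ if $P$ is maximal.

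For $y\in Q$, let $\Gamma_v(y)$ be the polygonal line through $a_v(y),x_{v,P_0},x_{v,P_1},\dots$, where $P_0\supset P_1\supset\cdots$ are those cubes $P$ that contain $y$. Its length is at most $C_*\ell_v$. Put
$$V_v\psi(y):=1_Q(y)\int_{\Gamma_v(y)}\widehat\Phi(x,y)\,|dx|.$$
Apply (8) with $E=P\cap Q$ and $\delta=\ell_P$ to each fixed convex combination of the endpoints of the segment ending at $x_{v,P}$. This gives
$$\int V_v\psi\,dy\le C\|\psi\|\sum_P\ell_P^{s+1}\le C\|\psi\|\,\ell_v^{s+1}.\tag{9}$$

### 4.2 Joining two cells

In the next lemma, $\Lambda_v$ does not depend on the weight. The reason is that nearly all of the middle part of the joining curve solves the equation exactly, and weights vanish on exact solutions.

**Lemma 4.2** *For each cell $v=(W,Q)$ there is a Borel function $\Lambda_v\ge0$ with $\int\Lambda_v\le Cr_W^{s+1}$ such that the following holds. Let $w=(W_1,Q_1)$ be a cell with $W\cap W_1\ne\emptyset$. Let $\|\psi\|<\infty$ and $\varepsilon>0$, and let $m\ge0$ be a bounded Borel function vanishing outside $Q\cap Q_1$. Then there is a Lipschitz mapping $\sigma:[0,1]\times\mathbb R^s\to B^n(z_v,C_*r_W)$ with $\sigma(0,\cdot)=a_v$, $\sigma(1,\cdot)=a_w$, and*
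$$\int m(y)\int_{\sigma(\cdot,y)}\big(1+\widehat\Phi(x,y)\big)|dx|\,dy\le\int m\,(\Lambda_v+V_v\psi+\Lambda_w+V_w\psi)\,dy+\varepsilon.\tag{10}$$

*Proof* 1. For dyadic $h\le C_*r_W$, let $E_{v,h}$ be the union of the balls $B^n(x_{v,P},C_1h)$ over all $P$ with $\ell_P\le h$. It is covered by $C(1+\ell_v/h)^s$ balls of radius $Ch$, so $|E_{v,h}|\le Ch^qr_W^s$. Hence
$$R_v:=\sum_hh^{1-q}1_{E_{v,h}}\quad\text{satisfies}\quad\int R_v\,dx\le Cr_W^{s+1}.$$
By the coarea formula, the image of the measure $R_v\,dx$ under $f$ has a density $\Lambda_v^0$. Put $\Lambda_v:=C(r_W1_Q+\Lambda_v^0)$ with $C$ sufficiently large.

2\. Take a small dyadic $\ell$, and put $\delta:=(C_1+\sqrt s+1)\ell$ and $\tau:=\tau_\delta$. For each dyadic cube $P$ of side $\ell$ meeting $Q\cap Q_1$, apply Lemma 3.3 to $x_{v,P}$ and $x_{w,P}$, with $r\le C_*\min\{r_W,r_{W_1}\}$ and
$$\omega_P(x):=\int_Pm(y)\big(1+\widehat\Phi(\tau(x,y),y)\big)dy.$$
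Let $\gamma_P$ be the resulting curve, and let $m_\delta(y)$ be the mean of $m$ over $B^s(y,\delta)$.

If $|f(x)-y_P|<C_1\ell$, then $P^\ell\subset B^s(f(x),\delta)$, and (8) for $b=\tau(x,\cdot)$ gives
$$\omega_P(x)\le C\ell^s\big(m_\delta(f(x))+\|\psi\|\,\mu_\delta(x)\sup m\big).$$
A given $x$ satisfies $|f(x)-y_P|<C_1\ell$ for at most $C$ cubes $P$. Also $T(x_{v,P},h)\subset E_{v,h}$ for $h\ge\ell$. Summing (5), we obtain
$$\sum_P\int_{\gamma_P}\omega_P\,|dx|\le O(\ell)+C\int(R_v+R_w)\big(m_\delta\circ f+\|\psi\|\,\mu_\delta\sup m\big)dx.$$
By Lebesgue's differentiation theorem and Lemma 3.4, the right-hand side tends to $C\int m(\Lambda_v^0+\Lambda_w^0)\,dy$ as $\ell\to0$.

3\. For $y\in P$, follow $\Gamma_v(y)$ from $a_v(y)$ to $x_{v,P}$, go straight to $\tau(x_{v,P},y)$, follow $\tau(\gamma_P,y)$, go straight to $x_{w,P}$, and follow $\Gamma_w(y)$ back to $a_w(y)$. Parametrize these finitely many pieces on subintervals independent of $y$. This defines a Lipschitz mapping $\sigma_P:[0,1]\times P\to B^n(z_v,C_*r_W)$.

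By (8), the two short straight pieces contribute $O(\ell)$ in total to the left-hand side of (10). The middle pieces contribute at most $C\sum_P\int_{\gamma_P}\omega_P\,|dx|$. Thus, for small $\ell$, the piecewise defined mapping $\sigma_P$ satisfies (10) with $\varepsilon/2$.

4\. It remains to remove the jumps between the cubes $P$. Put $\sigma_0(t,y):=(1-t)a_v(y)+ta_w(y)$. For $u\in[0,1]$, let $G(u,y)$ be the integrand in $y$ on the left of (10) for the mapping $(1-u)\sigma_0+u\sigma_P$. By (8), $\sup_u\int_PG(u,y)\,dy<\infty$.

On $P$ define $\sigma:=(1-\zeta)\sigma_0+\zeta\sigma_P$, where
$$\zeta(y):=\big[(\operatorname{dist}(y,\partial P)-t_0)/\eta\big],\qquad 0\le t_0\le\eta,$$
and put $\sigma:=\sigma_0$ outside these cubes. The mean over $t_0$ of $\int_PG(\zeta(y),y)\,dy$ is at most
$$\int_PG(1,y)\,dy+\int_{P\cap\{\operatorname{dist}(\cdot,\partial P)\le2\eta\}}\Big(G(0,y)+\int_0^1G(u,y)\,du\Big)dy.$$
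The last term tends to zero with $\eta$. Suitable $\eta$ and $t_0$ for each $P$ give (10). □

### 4.3 Choice of the weights

Enumerate $\mathcal W_0$, and order the cells so that those of an earlier cube come first. Put
$$p_v:=\beta_v\prod_{u<v}(1-\beta_u),\qquad\alpha_W:=\beta_W\prod_{W_1<W}(1-\beta_{W_1}).$$
The closed cores cover each $W_1''$, so $p_v\le\alpha_W$ for $v=(W,Q)$. Moreover, $\sum_W\alpha_W\le1_{\{e>0\}}$, and $\alpha_W$ is $(C/r_W)$-Lipschitz.

**Lemma 4.3** *Fix $S$ and a number $M\ge1$. If $\kappa$ and $\lambda$ are small enough, there are a family $\psi$ of finite norm, vanishing outside $\mathcal W_0$, and Borel functions $\varphi_v\ge0$ such that*
$$\psi_W=\frac M{r_W}\sum_{v=(W,Q)}(\Lambda_v+V_v\psi),\tag{11}$$
$$\varphi_v(y)=1_Q(y)\,\big(M+M\widehat\Phi+\widehat\Psi\big)(a_v(y),y),\qquad\Psi:=\frac{\Phi}{\kappa\lambda}+\sum_vp_v\varphi_v.\tag{12}$$
*The function $\Psi$ is bounded above by a weight of finite norm.*

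*Proof* By (9), the linear part of (11) has norm at most $CM\lambda$. If $CM\lambda\le1/2$, the Neumann series, whose terms are nonnegative, gives a pointwise solution of finite norm.

For (12) use the norm $\|\varphi\|:=\sup_v|Q|^{-1}\int_Q\varphi_v$. The terms not involving $\varphi$ have finite norm by (8). The linear part is
$$(\mathcal P\varphi)_v(y)=1_Q(y)\sum_wp_w(b(y),y)\varphi_w(y),\qquad b(y):=S(a_v(y),y).$$
Here $b$ is $C$-Lipschitz, $e_b\le C\ell_v$ on $Q$, and $e_b=0$ on a subset of $Q$ of measure at least $\theta|Q|$.

A cell $w=(W_1,Q_1)$ contributes only if $W_1$ meets $\operatorname{gph}(b|_Q)$ and $Q_1$ meets $Q$. Then $r_{W_1}\le C\ell_v$, so the core $Q_1^0$ lies in the $C\lambda\ell_v$-neighborhood $Q^+$ of $Q$. The function $\alpha_{W_1}(b(y),y)$ oscillates by at most $C\lambda$ on $Q_1$. Therefore
$$\int_Qp_w(b(y),y)\varphi_w(y)\,dy\le\|\varphi\|(1+\kappa)^s\int_{Q_1^0}\big(\alpha_{W_1}(b(y),y)+C\lambda\big)dy.$$
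Sum first over the cores of $W_1$ and then over $W_1$. By (7), $\sum r_{W_1}^s\le C|Q|$. Also $|Q^+\cap\{e_b>0\}|\le(1-\theta+C\lambda)|Q|$. Hence
$$\|\mathcal P\|\le(1+\kappa)^s(1-\theta+C\lambda),\tag{13}$$
which is less than 1 for small $\kappa,\lambda$. A second Neumann series solves (12). Finally, $\Psi$ is bounded by the weight of the family $\psi_W/(\kappa\lambda)+\sum_{v=(W,Q)}\varphi_v$, which has finite norm. □

### 4.4 One correction step

For $g:B\to\mathbb R^n$ put $U_g:=\{y\in B:e_g(y)>0\}$ and
$$\mathcal E(g):=\int_{U_g}\big(\Phi(g(y),y)\,|Dg(y)|+\Psi(g(y),y)\big)dy.$$
Call $g$ *admissible* if it is continuous, belongs to $W^{1,1}$, is locally Lipschitz on the relatively open set $U_g$, and has $\mathcal E(g)<\infty$.

The proof below places the transition layers at random. Averaging over random partitions is a familiar device in Lipschitz extension theory; see [13].

**Lemma 4.4** *One can fix $S,M,\kappa,\lambda$ so that the following holds. Let $g$ be admissible, and suppose that every cube of $\mathcal W$ meeting its graph belongs to $\mathcal W_0$. Then for each $\varepsilon>0$ there is an admissible $g'$ with*
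$$|g'-g|\le C_*e_g,\qquad e_{g'}\le e_g/2,\tag{14}$$
$$\int_{U_g}|Dg'|\,dy+\mathcal E(g')\le\mathcal E(g)+\varepsilon.\tag{15}$$

*Proof* 1. Put $b_v(y):=\beta_v(g(y),y)$, and call $v$ *active* at $y$ if $b_v(y)>0$. At each $y\in U_g$ there are at most $C_*$ active cells, their sizes $r_W$ are comparable to $e_g(y)$, and one of them has $b_v(y)=1$. The set $\{b_v>0\}$ is relatively compact in $U_g$, so $\nabla b_v$ is bounded. Furthermore,
$$|\nabla b_v|\le\frac C{r_W}\Big(|Dg|+\frac1{\kappa\lambda}\Big).\tag{16}$$

For cells $v<w$ with intersecting Whitney cubes, take $\sigma_{vw}$ from Lemma 4.2 with
$$m=m_{vw}:=|\nabla b_v|\,1_{\{b_vb_w>0\}}.$$
Choose the errors in (10) to have sum at most $\varepsilon'$. Put $d_{vw}(t,y):=\sigma_{vw}(t,y)-(1-t)a_v(y)-ta_w(y)$.

Let $\varepsilon_v\in(0,1/2)$, and let $t_v$ be independent random variables, uniform on $[0,1-\varepsilon_v]$. On $U_g$ define
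$$H_v:=\big[(b_v-t_v)/\varepsilon_v\big],\qquad\pi_v:=H_v\prod_{u<v}(1-H_u),$$
$$\tilde g(y):=\sum_v\pi_va_v(y)+\sum_{\substack{v<w\\ \pi_v\pi_w>0}}(\pi_v+\pi_w)\,d_{vw}\Big(\frac{\pi_w}{\pi_v+\pi_w},\,y\Big).$$
Some $H_v$ equals 1, so $\sum_v\pi_v=1$. Each term of the second sum is a homogeneous Lipschitz function of $(\pi_v,\pi_w)$ that vanishes when either argument does. Thus $\tilde g$ is locally Lipschitz on $U_g$. Also $|\tilde g-g|\le C_*e_g$, and hence $e_{\tilde g}\le C_*e_g$.

Now fix $S$ with residual factor $1/(2C_*)$ in (3). Set $g'(y):=S(\tilde g(y),y)$ on $U_g$, and $g':=g$ elsewhere. Then (14) holds and $g'$ is continuous. The left-hand side of (15) is at most
$$J:=\int_{U_g}\Big(C(1+|D\tilde g|)\big(1+\widehat\Phi(\tilde g(y),y)\big)+\widehat\Psi(\tilde g(y),y)\Big)dy.$$

2\. We prepare to estimate the expectation of $J$. For fixed $y$, the variable $H_v(y)$ equals 1 with probability at most $b_v(y)$, and equals 0 with probability at most $1-b_v(y)$. On $(0,1)$ its law has density at most $2\varepsilon_v$.

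Let $U_I$ be the part of $U_g$ where the set of active cells is $I$. Each cell belongs to only finitely many $I$ with $U_I\ne\emptyset$. On $U_I$ we have $\tilde g(y)=\Sigma_I(H(y),y)$, where $\Sigma_I$ is a Lipschitz mapping on $\{H\in[0,1]^I:\max_vH_v=1\}\times\mathbb R^s$ that does not depend on the $\varepsilon_v$. By (8),
$$\sup_H\int_{U_I}(1+\widehat\Phi+\widehat\Psi)(\Sigma_I(H,y),y)\,dy\le C_I.\tag{17}$$
Here and below, $C_I<\infty$ may depend on everything except the $\varepsilon_v$ and $t_v$.

Let $F:=\{v:0<H_v(y)<1\}$. Since $\nabla H_v=0$ almost everywhere on $\{H_v\in\{0,1\}\}$, we have
$$|D\tilde g|\le C_I\Big(1+\sum_{v\in F}\varepsilon_v^{-1}\Big)\quad\text{almost everywhere on }U_I.\tag{18}$$

3\. Split the expectation according to the size of $F$. Recall that two locally Lipschitz mappings have equal derivatives almost everywhere on the set where they agree.

*The case $F=\emptyset$.* Here $\tilde g=a_v$, where $v$ is the first cell with $H_v=1$. This event has probability at most $p_v(g(y),y)$. By (12), if $M\ge C$, the contribution is at most
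$$\int_{U_g}\sum_vp_v(g(y),y)\varphi_v(y)\,dy.$$

*The case $F=\{v\}$.* Let $w$ be the first cell with $H_w=1$. If $w<v$, then $\tilde g=a_w$. If $v<w$, then $\tilde g(y)=\sigma_{vw}(1-H_v(y),y)$. For fixed $y$, the curve $\sigma_{vw}(\cdot,y)$ is almost surely differentiable at $1-H_v(y)$ on this event. Hence, outside a null set,
$$|D\tilde g|\le\varepsilon_v^{-1}|\nabla b_v|\,|\partial_t\sigma_{vw}(1-H_v,y)|+C_I.$$
The density of $H_v$ cancels the factor $\varepsilon_v^{-1}$. By (10), the first terms on the right contribute in total at most
$$C\sum_{v<w}\int m_{vw}(\Lambda_v+V_v\psi+\Lambda_w+V_w\psi)\,dy+C\varepsilon'.$$
By (11), (16) and the properties of active cells, for $M\ge C$ this is at most
$$\int_{U_g}\Big(|Dg|+\frac1{\kappa\lambda}\Big)\Phi(g(y),y)\,dy+C\varepsilon'.$$
By (17), all other terms in this case contribute at most $C_I\max_{v\in I}\varepsilon_v$ over $U_I$.

*The case $|F|\ge2$.* The joint density of $(H_v)_{v\in F}$ is at most $\prod_{v\in F}2\varepsilon_v$. By (17) and (18), the contribution over $U_I$ is again at most $C_I\max_{v\in I}\varepsilon_v$.

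The lower bounds required of $M$ do not depend on $g,\kappa,\lambda$. Fix such an $M$, and then fix $\kappa,\lambda$ by Lemma 4.3. Adding the three cases gives
$$\mathbb EJ\le\mathcal E(g)+C\varepsilon'+\sum_IC_I\max_{v\in I}\varepsilon_v.$$
Choose first $\varepsilon'$ and then the $\varepsilon_v$ so that the last two terms total at most $\varepsilon$. Some realization of $(t_v)$ then satisfies (15).

4\. Each component $u$ of $g'-g$ is continuous, vanishes outside $U_g$, and is locally Lipschitz on $U_g$ with integrable gradient. The truncations $\operatorname{sign}(u)\max\{|u|-\delta,0\}$ are Lipschitz on $B$ and converge in $W^{1,1}$ as $\delta\to0$. Hence $u\in W^{1,1}$, with $\nabla u=0$ almost everywhere outside $U_g$. Thus $g'$ is admissible. □

*Proof of Theorem 4.1* Apply (8) to a Lipschitz extension of $g_0:=g$. This shows that $g_0$ is admissible. Use Lemma 4.4 repeatedly, passing from $g_j$ to $g_{j+1}$ with error $2^{-j}$. By (14),
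$$e_{g_j}\le2^{-j}e_g,\qquad|g_{j+1}-g_j|\le C_*2^{-j}e_g.$$
For small $\varepsilon_0$, these bounds keep all the relevant cubes in $\mathcal W_0$, so the iteration continues indefinitely. The mappings $g_j$ converge uniformly to a continuous selection $x$ with $|x-g|\le2C_*e_g$.

Summation of (15) gives
$$\sum_{j\ge0}\int_{U_{g_j}}|Dg_{j+1}|\,dy\le\mathcal E(g_0)+2.$$
The sets $U_{g_j}$ decrease, and $D(g_{j+1}-g_j)=0$ almost everywhere outside $U_{g_j}$. It follows that $\sum_j\|D(g_{j+1}-g_j)\|_{L^1}<\infty$. Therefore $x\in W^{1,1}$. □

## 5 Local and Semilocal Inverse Function Theorems

**Theorem 5.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, and let $\bar x\in\mathbb R^n$ and $d,k\in(0,\infty)$ satisfy*
$$\min_{x\in B^n(\bar x,d)}\operatorname{cov}\partial f(x)>k.$$
*Then there is a continuous mapping $x:B^s(f(\bar x),kd)\to\mathbb R^n$ of class $W^{1,1}$ that satisfies (1) on this entire ball.*

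*Proof* Take $k'$ strictly between $k$ and the minimum, and put $\mathcal K:=B^n(\bar x,d)$. Apply Lemma 3.1 with $k'$ in place of $k$ and with $R=kd$. On $B^s(f(\bar x),kd)$, the Lipschitz mapping $g:=S(\bar x,\cdot)$ satisfies
$$|g(y)-\bar x|\le|y-f(\bar x)|/k',\qquad e_g(y)\le\varepsilon|y-f(\bar x)|.$$
The constants $C,\varepsilon_0$ of Theorem 4.1 do not depend on $g$. Choose $\varepsilon$ with $\varepsilon kd\le\varepsilon_0$ and $1/k'+C\varepsilon\le1/k$, and apply that theorem. □

**Corollary 5.1** *If $f$ is Lipschitz-continuous near $\bar x$ and $0<k<\operatorname{cov}\partial f(\bar x)$, then on some ball centered at $f(\bar x)$ there is a Sobolev selection satisfying (1).*

*Proof* Extend $f$ from a neighborhood of $\bar x$ to a Lipschitz mapping on $\mathbb R^n$. By upper semicontinuity of $\partial f$, Theorem 5.1 applies with small $d$. □

**Corollary 5.2** *Let $f$ be locally Lipschitzian, and let $x_0$ be a continuous selection of $f^{-1}$ on a closed ball, such that every $\partial f(x_0(y))$ consists of surjective operators. Then $x_0$ is a uniform limit of Sobolev selections.*

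*Proof* Let $\mathcal K$ be a small compact neighborhood of the range of $x_0$. Apply Theorem 4.1 to Lipschitz mappings converging uniformly to $x_0$. □

## 6 Global Inverse Function Theorem

**Theorem 6.1** *Let $f:\mathbb R^n\to\mathbb R^s$ be locally Lipschitzian, with $\inf_{x\in\mathbb R^n}\operatorname{cov}\partial f(x)>k>0$. Then for every $\bar x$ there is a continuous mapping $x:\mathbb R^s\to\mathbb R^n$ of class $W^{1,1}_{\rm loc}$ that satisfies (1) for all $y$.*

*Proof* The selections obtained on different balls need not agree. We therefore run the construction of Section 4 once on all of $\mathbb R^s$, with parameters depending on $|y|$. This is possible because a correction never changes $y$. Assume $\bar x=0$ and $f(0)=0$, and take $k'$ strictly between $k$ and the infimum.

1\. *Descent.* For any positive continuous function $\varepsilon(y)$, there is a locally Lipschitz $S$ with $S(z,f(z))=z$ that satisfies (3), with $k'$ and $\varepsilon(y)$, whenever $|z|\le|y|/k+1$.

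Indeed, construct $\xi$ in Lemma 3.1 by a locally finite partition of unity. For bounded $y$, the initial balls $B^n(z,e/k')$ lie in a compact set. So the descent inequality holds on them for all step sizes up to some positive locally Lipschitz function $t(y)$. Give step $j$ the size $t(y)[N(y)-j]$, where $N$ is a sufficiently large locally Lipschitz function. Locally, only finitely many steps are nonzero.

2\. *Cubes.* Take a Whitney covering of the complement of the graph of $f$. For a cube $W$ with center $(z_W,y_W)$, let its *index* $i$ be the least integer exceeding $|y_W|+2$. Use three nonincreasing positive sequences $r_i,\kappa_i,\lambda_i$. Put $W$ in $\mathcal W_0$ if it meets $\{|z|\le|y|/k\}$ and $r_W\le r_i$. Form its cells with $\kappa_i,\lambda_i$, applying Section 3 to $\mathcal K=B^n(0,i/k)$.

If the $r_i$ are small enough, all points and cubes entering an estimate for a cell of $W$ lie within distance 1 of the center of $W$. Thus only the indices $i-1,i,i+1$ occur. The estimates of Section 4 for that cell then hold with constants $C_*(i)$, $C(i)$, $M(i)$, $\theta(i)$, independent of all $\kappa_j,\lambda_j$. Since $C_*(i)$ is also independent of $S$, Step 1 provides an $S$ for which every correction halves the residual.

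3\. *Weights.* Choose the sequences so that, for every $i$,
$$C(i)M(i)\lambda_i\le\tfrac12,\qquad(1+\kappa_{i-1})^s\big(1-\theta(i)+C(i)\lambda_{i-1}\big)<1.$$
Use $M(i)$ in (11) and (12) for cubes of index $i$. In $\Psi$ and in (16), replace $\kappa\lambda$ by $\kappa_j\lambda_j$, where $j$ is the least integer exceeding $|y|+3$.

The linear parts of (11) and (12) commute with multiplication by functions of $y$. On families supported in a fixed ball only finitely many indices occur, so these linear parts are contractions by (9) and (13). The two Neumann series therefore define solutions that have finite norm after multiplication by the indicator of any ball.

4\. *Iteration.* A second use of Step 1, at $z=0$, gives a locally Lipschitz $g_0$ with $|g_0(y)|\le|y|/k'$ and $e_{g_0}(y)\le\varepsilon(y)|y|$. Take $\varepsilon(y)$ so small that (14) keeps every iterate in $\{|z|\le|y|/k\}$ and all the relevant cubes in $\mathcal W_0$.

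By (8), the integrand of $\mathcal E(g_0)$ is locally integrable. Choose a continuous $\varrho:\mathbb R^s\to(0,1]$ that makes it integrable against $\varrho(y)\,dy$. Lemma 4.4 holds for this measure, with $W^{1,1}_{\rm loc}$ in place of $W^{1,1}$. To see this, include $\varrho$ in $m_{vw}$; the other main estimates are pointwise in $y$, and the error terms only decrease. As in the proof of Theorem 4.1, the iterates converge locally uniformly and in $W^{1,1}_{\rm loc}$. Their limit satisfies (1). □

## 7 Failure of Higher Integrability

**Theorem 7.1** *Let $n>s\ge4$ and $p>2+2/(s-3)$. There are a compact convex set $\mathcal A$ of surjective operators and a Lipschitz mapping $f:\mathbb R^n\to\mathbb R^s$, with $f(0)=0$ and $\partial f(x)\subset\mathcal A$ for all $x$, such that on no ball centered at $0$ does a mapping $x(\cdot)\in W^{1,p}$ satisfy $f(x(y))=y$ almost everywhere.*

We make many solution curves very long and then force any selection to travel along them. The first part uses iterated laminates, in the spirit of Faraco's staircase construction [14].

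*Proof* We may assume $p<\infty$. Unused variables can be added, so we may also assume $n=s+1$. Put $m:=s-1$ and $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$, and define
$$A:\mathbb R^m\to\mathbb R^{m-1},\qquad Ax:=(x_1-x_m,\dots,x_{m-1}-x_m).$$

1\. *A convex set.* For $T\ge2$, let $\mathcal D$ be the convex hull of the box $[1,2T^2]^m$ and the $m$ points
$$(T^2,\dots,T^2,-T/2,1,\dots,1),$$
one for each position of $-T/2$. For $i<j$, the function $d_i+Td_j$ is positive at all these points and on the box. Hence no $d\in\mathcal D$ has two zero coordinates. Any $m-1$ columns of $A$ are independent, so all operators $A\operatorname{diag}(d)$, $d\in\mathcal D$, are surjective. Let $\mathcal A_0$ be a compact convex neighborhood of this family consisting of surjective operators.

2\. *Laminates.* Start with $h:=\mathrm{id}$ and $\Omega:=(0,1)^m$. We change $h$ and shrink the open set $\Omega$ by a cycle of $m+1$ moves. In each move, $\zeta:\Omega\to[0,1]$ is smooth, compactly supported, and equal to 1 on an open set of nearly full measure. The number $\delta>0$ is then taken sufficiently small.

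For move $i\le m$, take a smooth 1-periodic function $\gamma$ with $-T/2\le1+\gamma'\le T^2$, such that $1+\gamma'=T^2$ on an interval of length $1/(4T)$. Add $\delta\zeta(x)\gamma(x_i/\delta)$ to $h_i$. Keep the interior of the part of $\Omega$ where $\zeta=1$ and $1+\gamma'(x_i/\delta)=T^2$. At least the fraction $1/(8T)$ of the measure remains. After these $m$ moves, $Dh=T^2I$ on $\Omega$.

For the last move, take a smooth 1-periodic $\gamma_0$ with $\gamma_0(0)=0$ and $T^{-2}\le1+\gamma_0'\le2$, such that $1+\gamma_0'=T^{-2}$ on $[0,1/4]$. Add $\delta\zeta\gamma_0(h_i/\delta)$ to every $h_i$. Keep the interior of the part where $\zeta=1$ and all the old values $h_i/\delta$ lie in $\mathbb Z+(0,1/4)$. At least the fraction $4^{-m}/2$ remains, and on it $Dh=I$ again.

Each move changes $h$ by $O(\delta)$, and on the support of $\zeta$ the new derivative is within $O(\delta)$ of $\operatorname{diag}\mathcal D$. The open set $Y:=Ah(\Omega)$ decreases, since its new value lies within $O(\delta)$ of a compact subset of the old one. After the last move, every coordinate of a point of $Y$ is within $\delta T^{-2}/4$ of $\delta\mathbb Z$. That move therefore multiplies $|Y|$ by at most $T^{-2(m-1)}$.

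After $j$ cycles we have $Y\subset(-1,1)^{m-1}$ and
$$|\Omega|\ge(c_mT^{-m})^j,\qquad|Y|\le2^{m-1}T^{-2(m-1)j},\tag{19}$$
where $c_m>0$ depends only on $m$. Both $\sup|h-\mathrm{id}|$ and the distance from $Dh$ to $\operatorname{diag}\mathcal D$ can be made arbitrarily small.

3\. *Long solution curves.* Extend $h-\mathrm{id}$ periodically with respect to $\mathbb Z^m$, and put $f_0:=A\circ h$. On the cylinder $\mathbb R^m/\mathbb Z\mathbf 1$, the mappings $(1-t)A+tf_0$, $t\in[0,1]$, form a proper family of submersions. By Ehresmann's fibration theorem, each fiber of $f_0$ on the cylinder is a single circle. Let $\Lambda(y)$ be its length.

The coarea formula gives $\int_Y\Lambda\ge|\Omega|$. By Hölder's inequality and (19),
$$\int_Y\Lambda^p\ge|\Omega|^p|Y|^{1-p}\ge2^{(m-1)(1-p)}\big(c_m^p\,T^{(m-2)p-2(m-1)}\big)^j.$$
The assumption on $p$ makes the exponent of $T$ positive. Fix $T$ so large that this lower bound tends to infinity with $j$.

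4\. *Forcing a selection along the curves.* Put $F_0(x,u):=(Ax,u)$ for $u\in\mathbb R^2$. Fix a smooth $\zeta_0:\mathbb R^s\to[0,1]$ that vanishes near $\{u=0\}$ and outside a ball $B^s(0,R)$, and equals 1 on $[-2,2]^{m-1}\times\{1\le|u|\le2\}$. Let $\vartheta(u)\in\mathbb R/\mathbb Z$ be the polar angle divided by $2\pi$. Define
$$F(x,u):=\Big(Ax+\zeta_0(Ax,u)\,(f_0-A)\big(x+\vartheta(u)\mathbf 1\big),\ u\Big).$$
With small errors in Step 2, we have $|F-F_0|\le1$, and $DF$ belongs to
$$\mathcal A:=\left\{\begin{pmatrix}A'&A''\\0&I\end{pmatrix}:\ A'\in\mathcal A_0,\ \|A''\|\le C\right\},$$
where $C$ is independent of $j$. This set is compact and convex, and consists of surjective operators.

Let $(g(y,u),u)$ be an almost everywhere right inverse of $F$ of class $W^{1,p}$ on $B^s(0,R)$. For almost every $y\in Y$ and $r\in(1,2)$, a suitable representative of
$$t\mapsto g(y,r\cos2\pi t,r\sin2\pi t)+t\mathbf 1,\qquad0\le t\le1,$$
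is an absolutely continuous path in $f_0^{-1}(y)$ whose endpoints differ by $\mathbf 1$. On the cylinder it is a noncontractible loop, so it covers the whole fiber. Thus
$$\Lambda(y)\le\sqrt m+4\pi\int_0^1|Dg(y,r\cos2\pi t,r\sin2\pi t)|\,dt.$$
Consequently $\int|Dg|^p\ge c\int_Y\Lambda^p-C$, and this lower bound can be made arbitrarily large.

5\. *Assembly.* Choose $z_i\in\mathbb R^n$ and $r_i>0$ so that the balls $B^s(F_0z_i,(R+1)r_i)$, $i\ge1$, are disjoint, omit $0$, and converge to $0$. Let $F_i$ be a mapping from Step 4 with lower bound at least $r_i^{-s}$. Put
$$f(z):=F_0z+\sum_{i\ge1}r_i\,(F_i-F_0)\big((z-z_i)/r_i\big).$$
The summands have disjoint supports. Hence $f$ is Lipschitz, $f(0)=0$, and $Df\in\mathcal A$ almost everywhere. At any point of differentiability, $Df$ is the limit of its averages over small balls. Thus $\partial f\subset\mathcal A$ everywhere.

If $f(z)\in B^s(F_0z_i,Rr_i)$, only the $i$th summand can be nonzero at $z$. A $W^{1,p}$ right inverse of $f$ on this ball therefore rescales to one of $F_i$, and the integral of the $p$th power of its derivative over the ball is at least 1. Every ball centered at $0$ contains infinitely many of these disjoint balls. □

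## 8 Conclusions and Open Questions

Under the hypotheses of the local, semilocal and global theorems of [4], solutions can be selected continuously, calmly, and with a locally integrable weak derivative. Theorem 7.1 shows that these hypotheses guarantee no integrability exponent above 2 in all dimensions. For $n>s\ge4$, it also excludes the Lipschitzian selections asked about in [4, Section 7].

We have not determined the best exponent. The layers in Lemma 4.4 may be arbitrarily thin, so the proof gives no bound in $W^{1,p}$ for $p>1$. It remains open whether each mapping satisfying the surjectivity condition has a local selection in $W^{1,p}$ for some $p>1$, and whether a single exponent in $(1,2]$ serves for all of them.
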